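# Topological Causal Effects in Spatial Experiments: Minimax Rates and Fractal Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study topological causal effects when treatment is randomized within a complex outcome, across the $M$ sites of one or several $m$-dimensional grids. The target is the per-site difference between the persistent Betti numbers under full treatment and under full control. For locally connected complexes with interference of bounded range, we construct a fractal design and a multilevel estimator. For a single grid, their error is $M^{-1/2}$ when $m=1$, $M^{-2/5}$ when $m=2$ and $M^{-1/m}$ when $m\ge3$, up to logarithmic factors. We prove matching lower bounds, again up to logarithms, over all non-adaptive designs and all estimators. These hold in homology degrees 0 and 1 for voxel outcomes whose sites are sufficiently large blocks of dimension at least three. In that model, independent site-level randomization has error at least of order $1/\log M$, and independent randomization of dyadic cubes is polynomially suboptimal for $m\ge2$. The rates carry over to power-weighted silhouettes with exponent at least one and total weight of order $M$.

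## 1 Introduction

Many interventions change the connectivity of an outcome rather than its average level. Kim and Lee (2026) made such changes a target of causal inference by contrasting the persistence silhouettes of two potential outcomes, and they developed efficient estimators for this contrast. Souto and Diamantis (2026a,b) extended the framework to other summaries, conditional effects and individual prediction. These methods draw their precision from many independent outcomes, each wholly treated or wholly untreated.

Often there is only one tissue block, landscape or spatial network, or there are only a few, while treatment can be applied locally. For an ordinary average outcome, one would randomize the sites. For a topological outcome, this creates a conflict. A feature is seen only when the whole region that carries it receives the same treatment, and every site assigned to one arm obstructs the view of the other. We ask how accurately a topological effect can then be estimated, and which experiment should be run.

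Cluster randomization is the usual response to spatial dependence (Ugander et al., 2013; Leung, 2022; Faridani and Niehaus, 2022). Minimax theories for network experiments have recently been developed by Kandiros et al. (2026) and Karwa and Airoldi (2026). That literature concerns averages of unit-level outcomes, whereas our estimand is itself nonlocal, even without interference. Component counts have been estimated from sampled subgraphs (Frank, 1978; Klusowski and Wu, 2020), and component counts and Betti numbers by local exploration (Chazelle et al., 2005; Elek, 2010). Those problems have a single object to sample, so the conflict between arms does not arise. To our knowledge, the design problem studied here is new.

**Illustrative example.** Suppose that a stimulus can be applied separately to small regions of a block of tissue, and that we want its effect on the number of loops in a network of fibres. A twisted bundle of fibres may close into a loop or not, depending on the parity of its twists. One unobserved twist then conceals the answer. Small clusters cut every long bundle. Large clusters leave large regions unobserved in one arm, so the numerous small loops are counted poorly. Our design uses large clusters perforated by holes of all smaller sizes, with the holes perforated in turn.

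**Contributions.** We determine the minimax rate up to logarithmic factors, for any number of grids and every $m$, in the voxel model of Section 5. The upper bound holds for all local complexes and all homology degrees. The table lists the rates for one grid, omitting logarithmic factors outside the first row. The first three rows are lower bounds for every estimator, and the last row is attained.

| Design | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Independent sites | $1/\log M$ | $1/\log M$ | $1/\log M$ |
| Independent dyadic cubes of one size | $M^{-1/3}$ | $M^{-1/4}$ | $M^{-1/(m+2)}$ |
| Independent dyadic cubes of arbitrary sizes | $M^{-1/2}$ | $M^{-1/3}$ | $M^{-1/(m+1)}$ |
| **Best non-adaptive design** | $M^{-1/2}$ | $M^{-2/5}$ | $M^{-1/m}$ |

The gain persists under replication. With $n$ volumes of side $L$, assigning whole volumes has error at least of order $n^{-1/2}$, whereas our design attains $n^{-1/2}L^{-1}$ up to logarithms.

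Three ingredients come from earlier work. The telescoping estimator follows multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The random holes resemble the cascades of Mandelbrot (1974). Encoding parity in connectivity goes back to Minsky and Papert (1969).

## 2 Preliminaries: Topological Tools

We refer to Edelsbrunner and Harer (2010) for background. Homology is taken over a fixed field.

**Persistent Betti numbers.** Let $K$ be a finite simplicial or cubical complex, and let $y$ assign a value in $[0,1]$ to each vertex. Let $K_t$ consist of the cells whose vertices all have value at most $t$. Define

$$
\beta_d(s,t)=\operatorname{rank}\{H_d(K_s)\to H_d(K_t)\},\qquad 0\le s\le t<1 .
$$

Let $\mathcal D_d$ be the persistence diagram, with death times truncated at 1. Then $\beta_d(s,t)$ counts the points $p=(a_p,b_p)\in\mathcal D_d$ with $a_p\le s$ and $b_p>t$, and $\beta_d$ determines $\mathcal D_d$. We write $\|\cdot\|$ for the supremum norm over $(s,t)$. The next fact is known (Hiraoka et al., 2018).

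**Lemma 2.1.** *Passing to a subcomplex with $j$ fewer cells changes $\beta_d$ by at most $j$ in norm.*

**Weighted silhouettes.** Let $\Lambda_p(t)=\max\{0,\min(t-a_p,b_p-t)\}$. The power-weighted silhouette (Chazal et al., 2014) is $\phi(t;\mathcal D_d)=F(t)/S$, where

$$
F(t)=\sum_p(b_p-a_p)^r\Lambda_p(t),\qquad S=\sum_p(b_p-a_p)^r .
$$

**Lemma 2.2.** *For $r\ge1$ and $t\in[0,1]$, there are nonnegative measures $\mu$ and $\mu_t$, independent of the diagram and of masses $1$ and at most $1/2$, such that $S=\int\beta_d\,d\mu$ and $F(t)=\int\beta_d\,d\mu_t$.*

## 3 Framework

There are $n\ge1$ units, each a grid $\{1,\dots,L\}^m$ of *sites*, where $L=2^J$ and $J\ge1$. Let $V$ be their disjoint union and $M=|V|=nL^m$. Distance is the $\ell_\infty$ distance within a unit and is infinite between units. Each vertex of a known complex $K$ belongs to a site. Each assignment $\mathbf a\in\{0,1\}^V$ has a fixed potential outcome $Y^{\mathbf a}$, which gives the vertices values in $[0,1]$. We assume the following, for known constants $\kappa$ and $\rho$.

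- **(C1)** *Local complex.* The vertices of a cell lie in sites at mutual distance at most 1, and each site meets at most $\kappa$ cells.
- **(C2)** *Bounded interference.* The values of $Y^{\mathbf a}$ at a site depend only on the assignments within distance $\rho$ of it.
- **(C3)** *Non-adaptive design.* The assignment $A$ is drawn from a law that does not depend on the potential outcomes. We observe $A$, the randomness used to draw it, and $Y^A$.

Condition (C1) covers images, volumes and networks with short edges. We impose no smoothness, stationarity or stochastic model on the outcomes.

Write $Y^1$ and $Y^0$ for the outcomes when all sites are treated and when none is. Let $\beta_d^a$ and $\mathcal D_d^a$ be the persistent Betti numbers and the diagram of $Y^a$ on $K$. Our target is

$$
\tau_d(s,t)=\frac{\beta_d^1(s,t)-\beta_d^0(s,t)}{M}.
$$

It vanishes identically exactly when $\mathcal D_d^1=\mathcal D_d^0$. We also consider the silhouette effect

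$$
\psi_d(t)=\phi(t;\mathcal D_d^1)-\phi(t;\mathcal D_d^0).
$$

For $n=1$, this is the unit-level contrast whose population mean is the estimand of Kim and Lee (2026). For $n>1$, it contrasts the silhouettes of the pooled diagrams. All expectations below are over the design, and our rates are expressed through

$$
\delta=\begin{cases}M^{-1/2},&m=1,\\ \min\{M^{-2/5},\ n^{-1/2}L^{-3/4}\},&m=2,\\ n^{-1/2}L^{-1},&m\ge3.\end{cases}
$$

## 4 Design and Estimation

Fix a degree $d$ and an arm $a$. For $R\subseteq V$, let $R^\circ$ be the set of sites whose $\rho$-neighbourhood lies in $R$. Let $f(R)$ be the function $\beta_d$ of $Y^a$ on the subcomplex spanned by the vertices in $R^\circ$. Then $f(V)=\beta_d^a$. By (C2), $f(R)$ can be computed from the data whenever all of $R$ is assigned to arm $a$.

**Lemma 4.1 (Near additivity).** *We have $\|f(R)\|\le\kappa|R|$. Let $R_1,\dots,R_j$ partition $R$, and let $Z$ be the set of sites of $R$ within distance $\rho+1$ of a different part. Then*

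$$
\Big\|f(R)-\sum_if(R_i)\Big\|\le2\kappa|Z| .
$$

Cutting a region therefore costs only the area of the cut.

**The fractal design.** Subdivide each unit recursively into dyadic cubes, down to single sites, and write $\sigma_Q$ for the side of a cube $Q$. Fix powers of two $\ell_0\le\ell_1\le M$ with $\ell_0\le L$, and let $\mathcal L=\{2\ell_0,4\ell_0,\dots,\ell_1\}$, which is empty if $\ell_0=\ell_1$. All the following draws are independent.

1. For $\ell\in\mathcal L$, call the dyadic cubes of side $\ell\wedge L$ the *$\ell$-blocks*. Draw $\xi_{\ell,B}\sim\mathrm{Bernoulli}(\ell_0/\ell)$ for each $\ell$-block $B$. Let $\lambda_Q$ be the largest $\ell$ such that $Q$ lies in an $\ell$-block with $\xi_{\ell,B}=1$, and let $\lambda_Q=\ell_0$ if there is none.
2. Draw $U_Q$ uniformly from $[0,1]$ for every dyadic cube. Put $\pi_Q(\ell)=1$ if $Q$ is a whole unit, and $\pi_Q(\ell)=\min\{1,\sigma_Q/\ell\}$ otherwise. Call $Q$ *$\ell$-marked* if $U_Q\le\pi_Q(\ell)$, and *active* if it is $\lambda_Q$-marked.
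3. Draw a fair coin $\omega_Q\in\{0,1\}$ for every dyadic cube. Assign to each site the coin of the smallest active cube containing it.

Marking at a rate proportional to the side length makes each small scale contribute the same expected boundary area. Step 1 creates occasional quiet blocks with fewer holes, in which longer features become visible.

**The estimator.** Let $R_\ell(Q)$ be $Q$ with all its $\ell$-marked proper subcubes removed. The nonempty sets $R_\ell(Q)$ with $Q$ $\ell$-marked form a partition $\mathcal P_\ell$ of $V$, and $\mathcal P_{\ell/2}$ refines $\mathcal P_\ell$. Define

$$
\Delta(Q)=f\{R_{\ell_0}(Q)\}-\sum_{\substack{Q'\text{ child of }Q\\ Q'\text{ not }\ell_0\text{-marked}}}f\{R_{\ell_0}(Q')\},
$$

and, for $R\in\mathcal P_\ell$,

$$
\Gamma_\ell(R)=f(R)-\sum_{R'\in\mathcal P_{\ell/2},\ R'\subseteq R}f(R').
$$

Our estimator is $\widehat\tau_d=(\widehat\beta_d^1-\widehat\beta_d^0)/M$, where

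$$
\widehat\beta_d^a=\sum_Q\frac{2\,\mathbf 1\{Q\text{ active},\ \omega_Q=a\}}{\pi_Q(\lambda_Q)}\,\Delta(Q)
+\sum_{\ell\in\mathcal L}\sum_{B}\frac{\ell\,\xi_{\ell,B}}{\ell_0}\sum_{\substack{R\in\mathcal P_\ell\\ R\subseteq B}}2\,\mathbf 1\{A\equiv a\text{ on }R\}\,\Gamma_\ell(R).
\tag{1}
$$

Every term with nonzero weight is observable. Indeed, active cubes are $\ell_0$-marked, so an active cube $Q$ gives its coin to all of $R_{\ell_0}(Q)$. The first sum uses a hole of each size only for the topological correction at that size. The second sum repairs the cuts made by the holes themselves.

**Theorem 4.2.** *Under (C1)–(C3), for every $d$ and $a$, the fractal design satisfies*

$$
\frac{\mathbb E\|\widehat\beta_d^a-\beta_d^a\|^2}{M^2}\le C\log^6\!M\left\{\frac{\ell_0^{\max(1,m-2)}}{M}+\frac{(\ell_1\wedge L)^{m-1}}{M\ell_0}+\frac1{\ell_1^2}\right\},
\tag{2}
$$

*where $C$ depends only on $m,\kappa,\rho$. Let $\ell_1$ be the largest power of two at most $1/\delta$, and let $\ell_0$ be the largest power of two at most $(\ell_1\wedge L)^{\min\{1,(m-1)/2\}}$. Then*

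$$
\big(\mathbb E\|\widehat\tau_d-\tau_d\|^2\big)^{1/2}\le C\,\delta\log^3\!M .
$$

We use this choice of $\ell_0$ and $\ell_1$ from now on. It does not depend on $d$, so one experiment serves all degrees.

## 5 Inference and Optimality

Theorem 4.2 yields finite-sample inference. For silhouettes we need the normalizing weight to be of the order of the volume:

- **(A1)** We have $r\ge1$, and in both arms $\sum_p(b_p-a_p)^r\ge c_0M$ for a known $c_0\in(0,1]$.

**Corollary 5.1.** *Assume (C1)–(C3).*

*(i) The band $\widehat\tau_d\pm C\alpha^{-1/2}\delta\log^3M$ covers $\tau_d$ simultaneously with probability at least $1-\alpha$. Rejecting when the band excludes the zero function is a level-$\alpha$ test of $\mathcal D_d^1=\mathcal D_d^0$.*

*(ii) Under (A1), there is an estimator with $\big(\mathbb E\sup_t|\widehat\psi_d(t)-\psi_d(t)|^2\big)^{1/2}\le Cc_0^{-1}\delta\log^3M$.*

For lower bounds we use the *voxel model*. Each site is a block of $w^{\max(m,3)}$ voxels, and $K$ is the cubical complex with the voxels as vertices. A unit is thus a rod for $m=1$, a slab for $m=2$ and a solid for $m\ge3$. This model satisfies (C1). We fix $w\ge w_0(m)$, where $w_0(m)$ is chosen in Appendix A.4.

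The *risk* of a design is its root mean squared error for $\tau_d(1/2,1/2)$, maximized over potential outcomes and then minimized over estimators.

**Theorem 5.2.** *In the voxel model with $d\in\{0,1\}$, every design satisfying (C3) has risk at least*

$$
c\,\delta/\log^2\!M,
$$

*where $c>0$ depends only on $m$. This holds even if there is no interference. The same bound holds for estimating $\psi_d(1/4)$ under (A1), with $c$ also depending on $r$.*

Together, Theorems 4.2 and 5.2 show that the minimax rate is $\delta$ up to logarithmic factors.

The exponent $2/5$ arises as follows. Features of length $\ell$ can shift the target by about $1/\ell$. To see any of them, some $\ell\times\ell$ block must contain many tiles of side $\sqrt\ell$ that are free of the other arm. Leaving these tiles unobserved in the other arm costs about $\ell^3/M^2$ in variance. The two errors balance at $\ell=M^{2/5}$.

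We next consider conventional designs. A *cube design* draws a partition of $V$ into dyadic cubes, by any rule, and then assigns the cubes by independent fair coins.

**Theorem 5.3.** *In the voxel model with $d\in\{0,1\}$, let $n=1$ and let $L$ be sufficiently large in terms of $m$. The risk of a cube design is at least*

1. *$c/\log M$, if all cubes are single sites;*
2. *$c\,M^{-1/(m+2)}/\log M$, if all cubes have the same deterministic side;*
3. *$c\,M^{-1/(m+1)}/\log M$, in general.*

*For any $n$ and $L$, every design that is constant on units has risk at least $(8n)^{-1/2}$.*

Thus, for $m\ge2$, varying the sizes of the cubes is not enough to reach the optimal rate.

## 6 Discussion

A topological causal effect can be estimated at a polynomial rate from a single outcome, without a stochastic model for that outcome. The upper bound uses topology only through Lemma 4.1, so the design also applies to other nearly additive spatial functionals.

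Several limitations remain.

- The lower bounds use fibres that pass over one another. They do not cover strictly planar pixel images, for which Theorem 4.2 holds but might be improvable.
- The lower bounds are proved only in degrees 0 and 1, and only for non-adaptive designs. A sequential experiment could follow a feature as it is revealed.
- The logarithmic factors do not match, and the band in Corollary 5.1 uses conservative worst-case constants.

Interference of unbounded range and variance estimation are natural next problems.

## References

Chazal, F., Fasy, B. T., Lecci, F., Rinaldo, A. and Wasserman, L. (2014). Stochastic convergence of persistence landscapes and silhouettes. *Symposium on Computational Geometry*.

Chazelle, B., Rubinfeld, R. and Trevisan, L. (2005). Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing* 34.

Edelsbrunner, H. and Harer, J. (2010). *Computational Topology: An Introduction*. AMS.

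Elek, G. (2010). Betti numbers are testable. In *Fete of Combinatorics and Computer Science*. Springer.

Faridani, S. and Niehaus, P. (2022). Linear estimation of global average treatment effects. arXiv:2209.14181.

Frank, O. (1978). Estimation of the number of connected components in a graph by using a sampled subgraph. *Scandinavian Journal of Statistics* 5.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Hiraoka, Y., Shirai, T. and Trinh, K. D. (2018). Limit theorems for persistence diagrams. *Annals of Applied Probability* 28.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kim, K. and Lee, H. (2026). Topological causal effects. *ICLR*. arXiv:2603.02289.

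Klusowski, J. M. and Wu, Y. (2020). Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli* 26.

Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics* 50.

Mandelbrot, B. B. (1974). Intermittent turbulence in self-similar cascades. *Journal of Fluid Mechanics* 62.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.

Souto, H. G. and Diamantis, I. (2026a). A mathematical framework for topological causal data analysis. arXiv:2607.28161.

Souto, H. G. and Diamantis, I. (2026b). Uncertainty quantification for topological treatment effects. arXiv:2610.41593.

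Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: network exposure to multiple universes. *KDD*.

## Appendix A: Proofs

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending on $m,\kappa,\rho$ in the upper bounds, and on $m$ alone in the lower bounds. Sums over a side length $\sigma$ range over powers of two.

### A.1 Proofs of Lemmas 2.1, 2.2 and 4.1

*Proof of Lemma 2.1.* In terms of chains, cycles and boundaries,

$$
\beta_d(s,t)=\dim Z_d(K_s)-\dim\{C_d(K_s)\cap B_d(K_t)\}.
$$

Removing $j_d$ cells of dimension $d$ and $j_{d+1}$ cells of dimension $d+1$ lowers the first term by an amount in $[0,j_d]$. It lowers the second by an amount in $[0,j_d+j_{d+1}]$. ∎

*Proof of Lemma 2.2.* Let $q_{u,v}(p)=\mathbf 1\{a_p\le u,\ b_p>v\}$, so that $\beta_d(u,v)=\sum_pq_{u,v}(p)$. We have $b_p-a_p=\int_0^1q_{u,u}(p)\,du$, and for $r>1$,

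$$
(b_p-a_p)^r=\iint_{0\le u<v<1}r(r-1)(v-u)^{r-2}q_{u,v}(p)\,du\,dv .
$$

Both mixtures have mass 1. Also,

$$
\Lambda_p(t)=\int_0^{\min(t,1-t)}q_{t-x,t+x}(p)\,dx
$$

is a mixture of mass at most $1/2$. Multiply the mixtures using $q_{u,v}q_{u',v'}=q_{u\wedge u',v\vee v'}$, and sum over $p$. ∎

*Proof of Lemma 4.1.* The first claim follows by counting cells. For the second, $R^\circ\setminus Z$ is the disjoint union of the sets $R_i^\circ\setminus Z$. These sets are at mutual distance at least 2, so no cell meets two of them, and $\beta_d$ is additive over them. Deleting $Z$ from $R^\circ$ removes at most $\kappa|Z|$ cells. Deleting it from the sets $R_i^\circ$ removes at most $\kappa|Z|$ cells in total. Now apply Lemma 2.1. ∎

### A.2 Proof of Theorem 4.2

For $q\ge2$, martingale differences in $\mathbb R^D$ satisfy $\mathbb E\|\sum_jX_j\|_q^2\le(q-1)\sum_j\mathbb E\|X_j\|_q^2$ (Pinelis, 1994). The functions $f(R)$ depend on $(s,t)$ only through the two sublevel sets of $Y^a$, so we may view them as vectors with $D\le(\kappa M+1)^2$ coordinates. Taking $q=\max(2,\log D)$ gives

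$$
\mathbb E\Big\|\sum_jX_j\Big\|^2\lesssim\log M\sum_j\mathbb E\|X_j\|^2 .
\tag{3}
$$

The *collar* of a dyadic cube $P$ is the set of sites within distance $\rho+1$ of a site on the other side of its boundary. It has $O(\sigma_P^{m-1})$ sites, and it is empty if $P$ is a whole unit. Two sites in different parts of $\mathcal P_\ell$ are separated by an $\ell$-marked cube.

Put $g_\ell=\sum_{R\in\mathcal P_\ell}f(R)$. Then

$$
\beta_d^a=g_{\ell_0}+\sum_{\ell\in\mathcal L}(g_\ell-g_{\ell/2})+\{f(V)-g_{\ell_1}\}.
$$

We treat these three terms in turn, writing $L_1=\ell_1\wedge L$.

**The base term.** In $\sum_Q\Delta(Q)$, the contribution of every cube that is not $\ell_0$-marked cancels, so the sum equals $g_{\ell_0}$. If $Q$ is not a single site, then $R_{\ell_0}(Q)$ is the disjoint union of the sets $R_{\ell_0}(Q')$ over its children that are not $\ell_0$-marked. Lemma 4.1 therefore gives $\|\Delta(Q)\|\lesssim\sigma_Q^{m-1}$, and this bound also holds for single sites. Moreover, $\Delta(Q)=0$ when $\sigma_Q>\ell_0$, because all children are then marked.

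Let $W_Q$ be the weight of $\Delta(Q)$ in (1). Condition on $\xi$, and reveal the pairs $(U_Q,\omega_Q)$ in order of increasing side. Since $\Delta(Q)$ depends only on proper subcubes of $Q$, the terms $(W_Q-1)\Delta(Q)$ are martingale differences. For $\sigma_Q\le\ell_0$,

$$
\mathbb E\{(W_Q-1)^2\mid\xi\}\le\frac{2\lambda_Q}{\sigma_Q},\qquad
\mathbb E\lambda_Q\le\ell_0+\sum_{\ell\in\mathcal L}\ell\cdot\frac{\ell_0}{\ell}\lesssim\ell_0\log M .
$$

There are $M/\sigma^m$ cubes of side $\sigma$. By (3),

$$
\mathbb E\Big\|\sum_QW_Q\Delta(Q)-g_{\ell_0}\Big\|^2\lesssim M\ell_0\log^2\!M\sum_{\sigma\le\ell_0}\sigma^{m-3}\lesssim M\ell_0^{\max(1,m-2)}\log^3\!M .
\tag{4}
$$

**The corrections.** Fix $\ell\in\mathcal L$ and put $\bar\ell=\ell\wedge L$. Every $\ell$-block is $\ell$-marked, so each part of $\mathcal P_\ell$ lies in one $\ell$-block. For such a block $B$, define

$$
I_B=\sum_{P\subsetneq B}\sigma_P^{m-1}\,\mathbf 1\{P\text{ is }(\ell/2)\text{-marked}\}.
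$$

Lemma 4.1 and the collar bound give $\sum_{R\subseteq B}\|\Gamma_\ell(R)\|\lesssim I_B$. There are $(\bar\ell/\sigma)^m$ subcubes of side $\sigma$, marked independently with probability at most $2\sigma/\ell$. Hence

$$
\mathbb EI_B\le\frac{2J\bar\ell^{\,m}}{\ell},\qquad \operatorname{var}I_B\le\frac{2J\bar\ell^{\,2m-1}}{\ell},\qquad \mathbb EI_B^2\lesssim\frac{J^2\bar\ell^{\,2m-1}}{\ell}.
\tag{5}
$$

Suppose that $\xi_{\ell,B}=1$. Every active cube inside $B$ is then $\ell$-marked. Each part $R=R_\ell(Q)\subseteq B$ therefore receives a single coin, that of the smallest active cube containing $Q$. Call this cube the *source* of $R$, and denote it by $P(R)$.

Write $\eta_B=\ell\xi_{\ell,B}/\ell_0$ and $\epsilon_P=2\,\mathbf 1\{\omega_P=a\}-1$. The level-$\ell$ term of (1), minus $g_\ell-g_{\ell/2}$, equals $T_1+T_2$, where

$$
T_1=\sum_B(\eta_B-1)\sum_{R\subseteq B}\Gamma_\ell(R),\qquad
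T_2=\sum_B\eta_B\sum_{R\subseteq B}\epsilon_{P(R)}\Gamma_\ell(R).
$$

Given $U$, the summands of $T_1$ are independent and centred, and $\mathbb E\eta_B^2=\ell/\ell_0$. By (3) and (5),

$$
\mathbb E\|T_1\|^2\lesssim\log M\sum_B\frac{\ell}{\ell_0}\mathbb EI_B^2\lesssim\frac{ML_1^{m-1}}{\ell_0}\log^3\!M .
\tag{6}
$$

Given $(U,\xi)$, the term $T_2$ is a sum over sources with independent signs. Put $x_B=\eta_BI_B$. Applying (3) and expanding the squares gives

$$
\mathbb E\|T_2\|^2\lesssim\log M\sum_{B,B'}\mathbb E\big[x_Bx_{B'}\mathbf 1\{B\text{ and }B'\text{ share a source}\}\big].
$$

The terms with $B=B'$ are bounded as in (6).

Suppose that distinct blocks $B$ and $B'$ share a source. They then lie in the same unit, so $\ell<L$. Let $\sigma>\ell$ be the side of the smallest dyadic cube containing both, and let $Q$ be its child containing $B$. The common source strictly contains $Q$, so $Q$ is not active. This forces $\lambda_Q\ge\sigma$.

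The event $\{\lambda_Q\ge\sigma\}$ requires $\sigma\le L_1$ and has probability at most $2\ell_0/\sigma$. It depends only on the variables $\xi_{\ell',\cdot}$ with $\ell'>\ell$. It is therefore independent of $x_B$ and $x_{B'}$, which are also independent of each other. By (5), $\mathbb Ex_B\lesssim J\ell^{m-1}$. For given $B$ and $\sigma$, there are at most $(\sigma/\ell)^m$ choices of $B'$. The terms with $B\ne B'$ thus sum to at most a constant times

$$
\frac{M}{\ell^m}\sum_{\sigma\le L_1}\Big(\frac\sigma\ell\Big)^m\frac{\ell_0}{\sigma}J^2\ell^{2m-2}
=J^2M\frac{\ell_0}{\ell^2}\sum_{\sigma\le L_1}\sigma^{m-1}
\lesssim\frac{J^3ML_1^{m-1}}{\ell_0}.
$$

Consequently,

$$
\mathbb E\|T_1+T_2\|^2\lesssim\frac{ML_1^{m-1}}{\ell_0}\log^4\!M .
\tag{7}
$$

**The remainder.** By Lemma 4.1, $\|f(V)-g_{\ell_1}\|\lesssim I$, where $I$ is the sum of $\sigma_P^{m-1}$ over the $\ell_1$-marked cubes other than whole units. We have $\mathbb EI\le JM/\ell_1$. Only cubes of side less than $L_1$ have random marks, so $\operatorname{var}I\le JML_1^{m-1}/\ell_1$. Therefore,

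$$
\mathbb E\|f(V)-g_{\ell_1}\|^2\lesssim\log^2\!M\left(\frac{M^2}{\ell_1^2}+\frac{ML_1^{m-1}}{\ell_0}\right).
\tag{8}
$$

Combining (4), (7) and (8) by Minkowski's inequality, with $|\mathcal L|\le\log_2M$, proves (2).

**Choice of scales.** The last term in braces in (2) is of order $\delta^2$. The first two are as follows.

- If $m=1$, then $\ell_0=1$, and both equal $1/M$.
- If $m=2$, then $L_1\asymp\min(L,M^{2/5})$ and $\ell_0\asymp L_1^{1/2}$. Both are of order $L_1^{1/2}/M\asymp\delta^2$.
- If $m\ge3$, then $\ell_0=L_1=L$, and both equal $L^{m-2}/M=\delta^2$.

Applying (2) to both arms completes the proof. ∎

### A.3 Proof of Corollary 5.1

Part (i) follows from Markov's inequality. For (ii), define in each arm

$$
\widehat F(t)=\int\widehat\beta_d^a\,d\mu_t,\qquad \widehat S=\max\Big\{c_0M,\int\widehat\beta_d^a\,d\mu\Big\}.
$$

Lemma 2.2, (A1) and $0\le F/S\le1/2$ give

$$
\left|\frac{\widehat F(t)}{\widehat S}-\frac{F(t)}S\right|\le\frac{|\widehat F(t)-F(t)|+\frac12|\widehat S-S|}{c_0M}\le\frac{\|\widehat\beta_d^a-\beta_d^a\|}{c_0M}.
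$$

Take the difference between the arms and apply Theorem 4.2. ∎

### A.4 Constructions for the Lower Bounds

**Wiring a site.** Two voxels are *adjacent* if they differ by one in a single coordinate. A *ring* consists of the eight boundary voxels of a $3\times3$ square. It has one component and one loop. Reserve two separated rings in the interior of each site. On each of the $2m$ faces that can meet a neighbouring site, reserve $6(m+3)$ voxels as *ports*. Place them away from one another and from the edges of the face, in matching positions on opposite faces.

For $w\ge w_0(m)$, every partial matching of the ports can be realized by induced voxel paths through the interior of the site. The paths, the rings and the unmatched ports can be kept mutually nonadjacent. To see this, join the matched pairs by disjoint polygonal arcs in the continuous cube, meeting the boundary at right angles and avoiding two small balls. This is possible because the dimension is at least three. There are finitely many matchings, so the arcs have a uniform positive separation. For large $w$, approximate them by lattice paths and remove any shortcuts.

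All our outcomes have no interference. In both arms, the first ring of every site has value 0. In one arm $a$, certain further voxels have value $1/2$. All remaining voxels have value 1.

For $d\in\{0,1\}$, the diagram $\mathcal D_d^a$ then consists of $M$ points $(0,1)$ and $x$ points $(1/2,1)$, where $x\lesssim M$. The other arm has only the $M$ points $(0,1)$. Thus (A1) holds, and

$$
\tau_d(1/2,1/2)=\pm\frac xM,\qquad \phi(1/4;\mathcal D_d^a)=\frac1{4(1+2^{-r}x/M)} .
$$

The second expression is bi-Lipschitz in $x/M$ on its range. It therefore suffices to bound the risk for estimating $x/M$. We denote this risk by $\mathcal R$.

**Roads.** A *road* is a nearest-neighbour walk on the sites with at least one step. A family of roads is *admissible* if it visits each site at most $m+3$ times in total. Each step of an admissible family can be given its own three pairs of facing ports, which we call lanes 1, 2 and 3.

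Attach a bit $e$ to each visit of a road, and wire the visited site as follows.

- At an interior visit, join the incoming and outgoing copies of lane 1. Join lanes 2 and 3 straight if $e=0$, and crosswise if $e=1$.
- At the first and last visits, join lane 1 to lane $2+e$, and leave the other lane loose.

Give the value $1/2$ to these paths and to the ports of all the lanes. If the bits of the road have even sum, its lanes form one cycle and one path, with Betti numbers $(2,1)$. If the sum is odd, they form one path, with Betti numbers $(1,0)$. An even road therefore adds exactly one more to $x$ than an odd road, in either degree.

We always draw the bits uniformly subject to their parity. Every proper subset of them is then uniform, whatever the parity. So the data carry no information about the parity of a road unless all its sites are assigned to arm $a$.

A *$b$-tile* is a dyadic cube of side $b$.

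**Lemma A.1.** *Fix a design and an arm $a$.*

*(i) Let $H_a$ count the $b$-tiles with no site in arm $a$. Then*

$$
\mathcal R^2\ge\frac{b^{2m}\,\mathbb EH_a}{4M^2}.
$$

*(ii) Divide $V$ into $G=M/\ell^m$ dyadic blocks of side $\ell$. Give each block an admissible family of $h$ roads inside it, possibly random but independent of the design. Let $k$ count the blocks in which some road lies wholly in arm $a$. If $\mathbb Ek\le z+1/4$ for some $z\in[0,G/2]$, then*

$$
\mathcal R^2\ge\frac{h^2}{288\,\ell^{2m}(z+1)} .
$$

*Proof.* We bound the minimax risk from below by a Bayes risk.

(i) Draw an independent fair bit for each tile. If it equals one, give the value $1/2$ to the second ring of every site in the tile. Each of the $H_a$ unobserved tiles contributes $b^{2m}/4$ to the posterior variance of $x$.

(ii) Draw $\Theta$ uniformly from $[0,1]$. Given $\Theta$, draw independent bits $\theta_B\sim\mathrm{Bernoulli}(\Theta)$ for the blocks. Make all roads in $B$ even if $\theta_B=1$, and odd otherwise. Then $x$ equals $h\sum_B\theta_B$ plus a known constant.

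Reveal the routes, and reveal $\theta_B$ for the $k$ blocks in the statement. Given this information, the data are independent of $\Theta$ and of the remaining $\theta_B$. After $k$ Bernoulli observations, the expected posterior variance of $\Theta$ is $1/\{6(k+2)\}$. Hence

$$
M^2\mathcal R^2\ge h^2\,\mathbb E\frac{(G-k)^2}{6(k+2)}\ge h^2\frac{(G-\mathbb Ek)^2}{6(\mathbb Ek+2)},
$$

where the second step uses convexity. Finally, $\mathbb Ek\le3G/4$ and $\mathbb Ek+2\le3(z+1)$. ∎

Let $\nu$ be the smallest power of two that is at least $\log_2(12M)$. Then $\nu\asymp\log M$ and $3M2^{-\nu}\le1/4$.

**Lemma A.2.** *Let $m\ge2$. Let $b$ and $\ell$ be powers of two with $b^m\le\ell$ and $\ell^{m-1}\ge2(m+1)\nu^2$. A block of side $\ell$ carries a random admissible family of a fixed number $h\gtrsim\ell^{m-1}/\nu^2$ of roads with the following property. For every fixed set $E$ of sites meeting at least half of its $b$-tiles,*

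$$
\mathbb P(\text{some road avoids }E)\le3\ell^{m-1}2^{-\nu}.
$$

*Proof.* Construct a candidate road from $\nu$ independent uniform waypoints in the block. Travel between consecutive waypoints by correcting coordinates $1,\dots,m$ in order. At each waypoint, make a closed tour of the entire tile containing it. Following a Hamiltonian path of the tile to both ends and back visits each site at most three times.

The candidate *claims* the $\nu$ tiles and the $m(\nu-1)$ axis-parallel lines that contain its travel segments. Draw

$$
h_0=\left\lfloor\frac{\ell^{m-1}}{2(m+1)\nu^2}\right\rfloor\ge1
$$

independent candidates.

Consider two claims of tiles, or two claims of lines in the same direction. They depend on disjoint sets of waypoint coordinates, even when made by the same candidate. They are therefore independent and uniform. They coincide with probability at most $\ell^{1-m}$, where for tiles we use $b^m\le\ell$. A given candidate is thus involved in a coincidence with probability at most $(m+1)\nu^2h_0\ell^{1-m}\le1/2$.

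By Markov's inequality, with probability at least $1/3$ there are at least $h=\lceil h_0/4\rceil$ candidates involved in no coincidence. Condition on this event and keep the first $h$ of them. Each visits distinct tiles, so it has at least one step. A site lies on $m$ lines and in one tile, each claimed at most once, so the family is admissible.

Before conditioning, a candidate avoids $E$ only if all its $\nu$ tiles avoid $E$. This has probability at most $2^{-\nu}$. Take a union bound over the candidates. Conditioning multiplies the bound by at most 3. ∎

### A.5 Proof of Theorem 5.2

For $b=1$ we have $H_0+H_1=M$. Lemma A.1(i) therefore gives

$$
\mathcal R^2\ge1/(8M).
\tag{9}
$$

This proves the case $m=1$.

For $m\ge3$, take $\ell=L$ and $b=1$. For $m=2$, let $\ell$ be the largest power of four at most $\min(L,M^{2/5})$, and take $b=\sqrt\ell$. If $\ell^{m-1}<2(m+1)\nu^2$, then $\delta\lesssim\nu M^{-1/2}$, and (9) suffices.

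Otherwise, place roads in every block by Lemma A.2, independently of the design. Call a block *clear for arm $a$* if fewer than half of its tiles contain a site of the other arm. Let $z_a$ be the expected number of such blocks. Apply Lemma A.2 conditionally on $A$, taking $E$ to be the sites of the other arm. The count $k$ of Lemma A.1(ii) then satisfies

$$
\mathbb Ek\le z_a+3G\ell^{m-1}2^{-\nu}\le z_a+1/4 .
$$

Consequently,

$$
\mathcal R^2\gtrsim\frac1{\nu^4\ell^2(z+1)}\qquad\text{whenever }z_a\le z\le G/2 .
\tag{10}
$$

**The case $m\ge3$.** Here $G=n$ and the tiles are single sites. No unit is clear for both arms, so $z_a\le n/2$ for some $a$. Taking $z=n/2$ in (10) gives

$$
\mathcal R^2\gtrsim\frac{1}{\nu^{4}nL^2}=\frac{\delta^2}{\nu^{4}}.
$$

**The case $m=2$.** Put $z_*=M/\ell^{5/2}=G/\sqrt\ell$. Since $4\le\ell\le M^{2/5}$, we have $1\le z_*\le G/2$. If $z_1\le z_*$, then (10) gives

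$$
\mathcal R^2\gtrsim\frac1{\nu^4\ell^2z_*}=\frac{\sqrt\ell}{\nu^4M}.
$$

Suppose instead that $z_1>z_*$. Each block has $\ell$ tiles. In a block that is clear for arm 1, more than half of them contain no control site. Thus $\mathbb EH_0\ge z_*\ell/2$, and Lemma A.1(i), applied to arm 0, gives

$$
\mathcal R^2\ge\frac{z_*\ell^3}{8M^2}=\frac{\sqrt\ell}{8M}.
$$

Since $\sqrt\ell/M\asymp\delta^2$, both cases give the result. ∎

### A.6 Proof of Theorem 5.3

For a design that is constant on units, take $b=L$. Then $H_0+H_1=n$, and Lemma A.1(i) gives $\mathcal R^2\ge1/(8n)$.

Now consider a cube design with $n=1$. Let $b$ be a power of two with $\ell=\nu b\le L$. Each choice of $b$ below meets this condition when $L$ is large. In each block of side $\ell$, use the $h=\ell^{m-1}$ straight rows in the first coordinate direction as roads.

Call a block *coarse* if it meets a cluster of side greater than $b$, and let $z$ be the expected number of coarse blocks. In any other block, each row meets at least $\nu$ clusters, so it is wholly treated with probability at most $2^{-\nu}$. Hence $\mathbb Ek\le z+1/4$. Each coarse block contains a $b$-tile inside a single cluster, so $\mathbb EH_1\ge z/2$. Lemma A.1 now gives

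$$
\mathcal R\gtrsim\frac1{\nu b}\quad\text{if }z\le\tfrac12,\qquad\qquad
\mathcal R\gtrsim\frac{b^m}{M}\quad\text{if }z>\tfrac12 .
\tag{11}
$$

For claim 1, take $b=1$, so that $z=0$.

For claim 3, take $b\asymp M^{1/(m+1)}$. Both bounds in (11) are then at least of order $M^{-1/(m+1)}/\nu$.

For claim 2, take $b\asymp M^{1/(m+2)}$. If the clusters have side at most $b$, then $z=0$ and (11) applies. Otherwise every $b$-tile lies in one cluster, so $\mathbb EH_1=M/(2b^m)$. Lemma A.1(i) then gives $\mathcal R^2\ge b^m/(8M)\asymp M^{-2/(m+2)}$. ∎
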